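# One-Bit Null Space Learning under Measurement Noise: Convergence and Minimax Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user (SU) with $n$ antennas must learn the null space of a fixed channel to a primary user (PU) with $r<n$ antennas. After each transmission it is told only whether the interference measured at the PU rose or fell. For exact measurements, Noam and Goldsmith proved linear convergence of a Jacobi-type algorithm, with factor $1-2^{-(n-1)(n-2)/2}$ per sweep, and left the noisy case open. This paper presents a randomized algorithm that converges under i.i.d. measurement noise of unknown distribution, given a bound $\sigma^2$ on its variance. Its mean square residual decays by a factor $1-c/r$ per stage, whatever the channel's spectrum, and it has no error floor.

We also bound the number of transmissions needed to reduce the interference per PU antenna to $\epsilon$ with probability $3/4$. Suppose that the transmit power is at most one and that the nonzero squared singular values of the channel lie in a known interval $[\lambda,1]$, where $\lambda=0$ is allowed. With $\mu=\max\{\lambda,\epsilon\}$, a constant times

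$$nr\log\frac1\epsilon+\sigma^2n^2r\left(\frac{\log(en/r)}{\mu^2}+\frac1{\epsilon\mu}\right)$$

transmissions suffice for $\epsilon\le1/2$. If $r\le n/2$ and $\mu$ is below an absolute constant, every algorithm needs this many, up to an absolute factor.

## I. Introduction

In an underlay Multiple Input Multiple Output (MIMO) cognitive radio system, the SU may share the PU's band provided that it causes little interference. It can do so by transmitting in the null space of its channel to the PU. Since the PU does not take part in channel estimation, this space has to be inferred from the PU's reactions, such as its power control commands.

Noam and Goldsmith [2] learned the null space from a monotone function of the interference. They then showed in [1] that one bit per transmission cycle (TC) is enough. Their One-Bit Null Space Learning Algorithm (OBNSLA) performs the cyclic Jacobi method on the unobserved Gram matrix $G$ of the channel, and finds each rotation angle by a binary search of accuracy $\eta$. Its global convergence theorem [1, Theorem 3] states that one sweep changes the off-diagonal norm according to

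$$\mathrm{off}_{\rm new}^2\le\big(1-2^{-(n-1)(n-2)/2}\big)\,\mathrm{off}^2+(7+2\sqrt2)(n^2-n)\,\eta^2\|G\|_F^2. \tag{1}$$

A sweep takes of the order of $n^2\log(1/\eta)$ TCs. The theorem assumes that every bit is correct, and convergence under measurement noise is posed in [1] as a problem for future research.

Related work treats real-valued interference feedback [3] and null space tracking [4]. Xu and Zhang [5] and Gopalakrishnan and Sidiropoulos [6] learn channel matrices from binary feedback by cutting plane methods. Noisy comparisons have been studied for strongly convex and quadratic minimization [7], [8], where the target is a single minimizer.

The closest results on the effect of noise come from bandit problems with quadratic rewards. Lattimore and Hao [9] treat rank one, and Huang et al. [10] treat low rank by noisy power and subspace iterations. Their sample sizes are quadratic in the dimension, up to logarithmic factors. Blanchard et al. [11] study adversarial regret. In these three works the learner observes real numbers. To our knowledge, no earlier work gives matching bounds for null space learning from noisy comparisons.

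Our first contribution is the One-Bit Space Dilation Algorithm (OBSDA) and a convergence theorem for it that improves on (1). The theorem allows noisy measurements, and the contraction factor becomes $1-c/r$ per stage. Without noise a stage takes $O(n)$ TCs. With noise the stages lengthen, and the interference still tends to zero.

Our second contribution is the minimax learning time, up to absolute constants, for $r\le n/2$ and $\lambda,\epsilon$ below an absolute constant. The noise terms of the lower bound hold even when the SU sees the measurements themselves.

The OBSDA differs from the OBNSLA in that it is randomized, varies its power below a fixed limit, and needs a bound on the noise variance. It learns the null space only, rather than all eigenvectors of $G$.

Several of our tools have earlier sources. Space dilation is due to Shor [12]. Estimating a direction from the signs of random projections appears in [13], [14]. Our search step is a noisy power method [15], and its use for amplifying weak quadratic measurements follows [10]. The lower bound combines integration by parts, as in the van Trees inequality [17], with a determinant potential suggested by the matrix-vector lower bounds of [16].

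## II. The Noisy One-Bit Null Space Learning Problem

Let $H\in\mathbb C^{r\times n}$, $1\le r<n$, be the interference channel, and let $G=H^*H$. The channel is constant during learning and is scaled so that $\|G\|\le1$. Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

For $0\le\lambda\le1$, let $\mathcal G_\lambda$ be the set of positive semidefinite matrices of rank at most $r$ whose nonzero eigenvalues lie in $[\lambda,1]$. Thus $\mathcal G_0$ contains every channel.

In the $t$th TC the SU transmits a vector $x(t)$ with $\|x(t)\|\le1$, which may depend on its earlier observations and on private randomness.

*Noisy Observation Constraint (NOC).* The PU measures

$$q(t)=\|Hx(t)\|^2+\xi(t),$$

where the $\xi(t)$ are i.i.d., independent of the SU's randomness, and of variance at most $\sigma^2$. For $t\ge2$ the SU observes $+1$ if $q(t)\ge q(t-1)$, and $-1$ otherwise. It knows $n$, $r$ and $\sigma$, but not the noise distribution.

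For $\sigma=0$ this is the observation constraint of [1] in its weakest form, in which only consecutive TCs are compared.

The SU outputs a precoder $T\in\mathbb C^{n\times(n-r)}$ with orthonormal columns. Independent unit-power streams on these columns cause an interference per PU antenna of

$$\mathcal I(T)=\tfrac1r\|HT\|_F^2=\tfrac1r\operatorname{tr}(T^*GT).$$

Since $T^*GT$ has rank at most $r$, and $\lambda G\preceq G^2$ on $\mathcal G_\lambda$,

$$\mathcal I(T)\le\min\left\{\frac{\|GT\|_F}{\sqrt r},\ \frac{\|GT\|_F^2}{r\lambda}\right\}, \tag{2}$$

where the second term is omitted if $\lambda=0$.

Let $m^\star(\epsilon,\lambda)$ be the least number of TCs in which some algorithm achieves $\Pr\{\mathcal I(T)\le\epsilon\}\ge3/4$ for every $G\in\mathcal G_\lambda$ and every noise distribution allowed by the NOC. The algorithm may depend on $\epsilon$ and $\lambda$.

## III. The One-Bit Space Dilation Algorithm (OBSDA)

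### A. Space Dilation

The SU maintains a Hermitian matrix $\Sigma_k\succeq I$, which it tries to make large on the range of $G$ while keeping it bounded on the null space. The precoder $T_k$ consists of eigenvectors for the $n-r$ smallest eigenvalues of $\Sigma_k$. Let $\nu_k$ be the largest of these eigenvalues, and define the residual $P_k$ by

$$M_k=\Sigma_k^{-1/2}G,\qquad P_k=\|M_k\|_F.$$

Since $T_kT_k^*\preceq\nu_k\Sigma_k^{-1}$,

$$GT_kT_k^*G\preceq\nu_kM_k^*M_k,\qquad\|GT_k\|_F^2\le\nu_kP_k^2. \tag{3}$$

As long as $\nu_k$ stays bounded, $P_k$ controls the interference, as the off-diagonal norm does in [1].

### B. The One-Bit Product

Let $u,u'$ lie in the unit ball. By transmitting $(u-u')/2$ and then $(u+u')/2$, the SU obtains

$$\operatorname{sgn}(\operatorname{Re}u^*Gu'+\xi-\xi'),$$

where $\xi,\xi'$ are fresh noise samples and $\operatorname{sgn}0=1$.

Fix $\Sigma\succeq I$ and let $M=\Sigma^{-1/2}G$. Taking $(u,u')=(\Sigma^{-1/2}v,x)$ or $(v,\Sigma^{-1/2}x)$ gives a noisy sign of $\operatorname{Re}v^*Bx$ for $B=M$ or $B=M^*$, respectively.

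For positive integers $N,K$, draw $v_1,\dots,v_{KN}$ independently and uniformly from the unit sphere of $\mathbb C^n$, and let $b_i$ be the resulting signs. Draw also $g\sim\mathcal{CN}(0,I/n)$ independently. Define

$$z=\operatorname{Prod}(B,x,N,K)=\frac1{\sqrt K}\Big(g+\frac1{\sqrt{KN}}\sum_{i=1}^{KN}b_iv_i\Big),\qquad\hat z=\frac z{\sqrt{1+\|z\|^2}}.$$

This takes $2KN$ TCs.

**Proposition 1.** *Let $\|x\|\le1$ and $z=\operatorname{Prod}(B,x,N,K)$.*

*(a) For every matrix $F$ with $FBx\ne0$,*

$$\mathbb E\log\|F\hat z\|^2\ge\log\frac{\|FBx\|^2}{(1+n/N)\|Bx\|^2+n^2\sigma^2/N}-C.$$

*(b) If $\Pi$ is an orthogonal projector of rank at most $r$, then $\mathbb E\|\Pi\hat z\|^2\le(N+2r)/n$.*

*(c) If $K\ge4$ and $w$ is a unit vector with $w^*B=0$, then $\mathbb E(1+|w^*z|^2)^n\le e^{4/K}$.*

*Proof:* See Appendix A.

Part (c) does not involve $\sigma$. Wrong bits weaken the useful component of $z$, but they cannot steer $z$ toward a null direction.

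### C. The OBSDA

The algorithm uses a small absolute constant $c_0$, fixed in Appendix B, and the parameters

$$K=\lceil4/c_0\rceil,\qquad\beta=\frac8{Kn},\qquad\tau_k=(1-c_0/r)^k,\qquad L_0=\lceil\log(en/r)\rceil\ge2.$$

**Algorithm 1.** Set $\Sigma_0=I$ and $L=L_0$. In stage $k=0,1,\dots$, put $N=\lceil r+n^2\sigma^2/\tau_k\rceil$. Let $B_l=M_k$ for even $l$ and $B_l=M_k^*$ for odd $l$.

1. *Search.* Draw $\ell$ uniformly from $\{0,\dots,L-1\}$ and round it up to an even number. Draw $x_0$ uniformly from the unit sphere. For $0\le l<\ell$, compute $z=\operatorname{Prod}(B_l,x_l,N,1)$ and set $x_{l+1}=\hat z$.
2. *Measurement.* Compute $z_k=\operatorname{Prod}(M_k,x_\ell,N+n,K)$.
3. *Dilation.* Set

$$\Sigma_{k+1}=(1-\beta)\,\Sigma_k^{1/2}(I+z_kz_k^*)\Sigma_k^{1/2}+\beta I. \tag{4}$$

The update preserves $\Sigma_k\succeq I$. Each stage is allotted $2LN+2K(N+n)$ TCs, so the schedule is deterministic.

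## IV. Algorithm Convergence

The following theorem is the counterpart of (1). It makes no assumption on eigenvalue gaps or on the condition number.

**Theorem 2.** *Let $1\le r<n$ and $G\in\mathcal G_0$. Under the NOC, the OBSDA satisfies, for all $k\ge0$,*

$$\mathbb E[P_{k+1}^2\mid\Sigma_k]\le\Big(1-\frac{2c_0}r\Big)P_k^2+2\tau_k, \tag{5}$$

$$\mathbb EP_k^2\le\frac{2r}{c_0}\tau_k,\qquad\mathbb E\nu_k\le8,\qquad\mathbb E\|GT_k\|_F\le C\sqrt{r\tau_k}. \tag{6}$$

*Moreover, $\mathcal I(T_k)\to0$ almost surely. The number of TCs in the first $k$ stages is at most*

$$C\Big(nk+\frac{\sigma^2n^2rL_0}{\tau_k}\Big). \tag{7}$$

*Proof:* See Appendix B.

For $\sigma=0$, the bound on the residual halves every $O(nr)$ TCs. By comparison, (1) needs of the order of $2^{(n-1)(n-2)/2}$ sweeps to certify one halving. In terms of elapsed time, the theorem reads as follows.

**Corollary 3.** *In the setting of Theorem 2, let $T$ be the precoder held after $m\ge1$ TCs, and put*

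$$\theta(m)=e^{-cm/(nr)}+\frac{\sigma^2n^2r\log(en/r)}m.$$

*Then $\mathbb E\,\mathcal I(T)\le C\sqrt{\theta(m)}$. If $G\in\mathcal G_\lambda$ with $\lambda>0$, then also $\mathcal I(T)\le C\theta(m)/\lambda$ with probability at least $3/4$.*

*Proof:* Suppose exactly $k$ stages are complete. Then $m$ is at most twice one of the two terms of (7), evaluated at $k+1$. In either case $\tau_k\le C\theta(m)$. Apply (2), (6) and Markov's inequality. ∎

The OBSDA does not use $\lambda$. When $\lambda$ is known, the SU can stop searching once it has roughly located the range of $G$. This modified OBSDA, specified in Appendix C, removes the logarithm from the term that dominates as $\epsilon\to0$. With $\mu=\max\{\lambda,\epsilon\}$, define

$$\Phi(\epsilon,\lambda)=nr\log\frac1\epsilon+\frac{\sigma^2n^2r}{\epsilon\mu}+\frac{\sigma^2n^2r\log(en/r)}{\mu^2}. \tag{8}$$

**Theorem 4.** *For $1\le r<n$, $\sigma\ge0$, $0<\epsilon\le1/2$ and $0\le\lambda\le1$, we have $m^\star(\epsilon,\lambda)\le C\,\Phi(\epsilon,\lambda)$.*

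*Proof:* See Appendix C.

When the null space occupies at least half of the dimensions, all three terms are necessary.

**Theorem 5.** *There is an absolute constant $\mu_0>0$ such that, for $1\le r\le n/2$, $\sigma\ge0$, $0<\epsilon\le\mu_0$ and $0\le\lambda\le\mu_0$,*

$$m^\star(\epsilon,\lambda)\ge c\,\Phi(\epsilon,\lambda).$$

*The last two terms of (8) remain a lower bound, up to an absolute factor, if the noise is known to be $\mathcal N(0,\sigma^2)$ and the SU observes $q(t)$ itself.*

*Proof:* See Appendix D.

In particular, for $r\le n/2$ and $\epsilon\le\mu_0$, the learning time over all channels satisfies

$$m^\star(\epsilon,0)\asymp nr\log\frac1\epsilon+\frac{\sigma^2n^2r\log(en/r)}{\epsilon^2},$$

and the unmodified OBSDA attains it. In the range of Theorem 5, whenever the noise terms dominate (8), real-valued feedback saves at most a constant factor over one-bit feedback.

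## V. Summary and Future Research

One-bit null space learning converges under any i.i.d. measurement noise with a known variance bound. The residual decays linearly at a rate of order $1/(nr)$ per TC until the noise dominates, and it continues to decay afterwards. For $r\le n/2$ and $\lambda,\epsilon\le\mu_0$, the minimax learning time is (8) up to absolute constants.

We have not optimized the constants or tested the algorithm numerically. For $r>n/2$ we prove only the upper bounds. Our criterion is the interference per PU antenna. The largest interference over unit vectors in the range of $T$ is at most $r\,\mathcal I(T)$, and we have not determined its minimax rate. Time-varying channels, also raised in [1], are not covered.

## Appendix A: Proof of Proposition 1

*The mean of $z$.* Let $\psi(u)=\mathbb E\operatorname{sgn}(u+\xi-\xi')$. By Chebyshev's inequality, $\xi$ lies in a closed interval of length $4\sigma$ with probability at least $3/4$. For $u>0$, cover this interval by at most $1+4\sigma/u$ disjoint half-open intervals of length $u$. The Cauchy–Schwarz inequality bounds from below the probability that $\xi$ and $\xi'$ fall in the same one, and gives

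$$\frac{\psi(u)-\psi(-u)}2\ge\Pr\{|\xi-\xi'|<u\}\ge\frac9{16}\,\frac u{u+4\sigma}. \tag{9}$$

If $Bx=0$, then $\mathbb Ez=0$. Otherwise let $\zeta=\operatorname{Re}v_1^*Bx/\|Bx\|$. Rotation invariance in $\mathbb R^{2n}$ gives

$$\mathbb Ez=\gamma Bx,\qquad\gamma=\sqrt N\,\mathbb E[b_1\zeta]/\|Bx\|.$$

The variable $\zeta$ is symmetric, with $\mathbb E\zeta^2=1/(2n)$ and $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. By the Paley–Zygmund inequality, $\zeta^2\ge1/(4n)$ with probability at least $1/12$. Conditioning on $|\zeta|$ and applying (9) with $u=\|Bx\||\zeta|$ shows that $\gamma>0$ and

$$\gamma^{-2}\le C\,(n\|Bx\|^2+n^2\sigma^2)/N. \tag{10}$$

In both cases,

$$\|\mathbb Ez\|^2\le N/n,\qquad\mathbb E(z-\mathbb Ez)(z-\mathbb Ez)^*\preceq\frac2{Kn}I. \tag{11}$$

This proves (b), since $\|\Pi\hat z\|\le\|\Pi z\|$.

*Part (a).* Put $f=F^*F\,\mathbb Ez/\|F\,\mathbb Ez\|$. Then $\|Fz\|\ge|f^*z|$ and $f^*\mathbb Ez=\|F\,\mathbb Ez\|$. Write

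$$\sqrt{Kn}\,f^*z/\|f\|=A+\Gamma,$$

where $\Gamma\sim\mathcal{CN}(0,1)$ is the contribution of $g$. The variable $A$ is independent of $\Gamma$, with mean $\alpha>0$ and variance at most one. Averaging over the phase of $\Gamma$ by Jensen's formula,

$$\mathbb E\log|A+\Gamma|=\mathbb E\log\max\{|A|,|\Gamma|\}\ge\mathbb E\log^+|A|-C.$$

For $\alpha\ge2$, Chebyshev's inequality gives $\mathbb E\log^+|A|\ge(1-4/\alpha^2)\log(\alpha/2)\ge\log\alpha-C$. For $\alpha<2$, the bound $\mathbb E\log^+|A|\ge\log\alpha-C$ is trivial. Hence

$$\mathbb E\log\|Fz\|^2\ge\log(\gamma^2\|FBx\|^2)-C.$$

By (11) and concavity, $\mathbb E\log(1+\|z\|^2)\le\log(3+\gamma^2\|Bx\|^2)$. Subtracting and using (10) proves (a).

*Part (c).* Rotating the phase of the $w$-component of $v_i$ changes neither the law of $v_i$ nor the value of $b_i$. The variables $b_iw^*v_i$ are therefore independent and circularly symmetric. For integers $p\ge0$,

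$$\mathbb E|w^*v_i|^{2p}=\binom{n+p-1}p^{-1}\le\frac{p!}{n^p}, \tag{12}$$

and the right side is the corresponding moment of $\mathcal{CN}(0,1/n)$.

An even absolute moment of a sum of independent circularly symmetric variables is a polynomial, with nonnegative coefficients, in the even absolute moments of the summands. So the even absolute moments of $w^*z$ are at most those of $\mathcal{CN}(0,2/(Kn))$. Consequently,

$$\mathbb E(1+|w^*z|^2)^n\le\mathbb Ee^{n|w^*z|^2}\le(1-2/K)^{-1}\le e^{4/K}.\qquad∎$$

## Appendix B: Proof of Theorem 2

We first bound the progress made in one stage.

**Lemma 6.** *Fix $\Sigma\succeq I$, $\tau>0$ and an integer $K\ge1$. Let $M=\Sigma^{-1/2}G$ have singular values $s_1\ge s_2\ge\cdots$. Put $N=\lceil r+n^2\sigma^2/\tau\rceil$, $z=\operatorname{Prod}(M,x,N+n,K)$ and $\Delta=\|M^*\hat z\|^2$. There is an absolute constant $c_*\in(0,1/2]$, independent of $K$, such that:*

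*(a) For fixed $x$ with $\|x\|\le1$, $\ \mathbb E\Delta\ge c_*(\|Mx\|^2-\tau)$.*

*(b) If $x$ is produced by the search step with any length parameter $L\ge1$, then*

$$\mathbb E\Delta\ge c_*\Lambda-\tau,\qquad\Lambda=\max_{1\le j\le r}s_j^2\Big(\frac j{en}\Big)^{1/L}.$$

*Proof:* Let $\rho=N/(N+n)$, so that $n^2\sigma^2/(N+n)\le\rho\tau$. If $Mx\neq0$, Proposition 1(a) gives

$$\mathbb E[\log\Delta\mid x]\ge\log\frac{\|M^*Mx\|^2}{\|Mx\|^2+\rho\tau}-C. \tag{13}$$

Part (a) follows from Jensen's inequality, the bound $\|M^*Mx\|\ge\|Mx\|^2$, and the inequality $a^2/(a+\tau)\ge a-\tau$.

For (b), regard the whole chain $x_0,\dots,x_L$ as generated independently of $\ell$. Let $\Pi_l$ project onto the range of $B_l^*$, and set

$$a_l=\frac{\|B_lx_l\|^2}{\rho\tau},\qquad p_l=\frac{\|\Pi_lx_l\|^2}\rho,\qquad\alpha_l=\mathbb E\log^+a_l.$$

Proposition 1(a) gives

$$\mathbb E[\log\|Fx_{l+1}\|^2\mid x_l]\ge\log\frac{\|FB_lx_l\|^2}{\tau(1+a_l)}-C. \tag{14}$$

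Since $N\ge r$, Proposition 1(b) gives $\mathbb E\|\Pi_lx_l\|^2\le\min\{1,3N/n\}\le4\rho$. The same bound holds for $l=0$, where the expectation is at most $r/n$. Thus $\mathbb E\log^+p_l\le\log5$.

*The average of the $\alpha_l$ is large.* Fix $j$ with $s_j>0$ and one singular value decomposition of $M$. Let $F_l$ project onto the first $j$ right singular vectors of $B_l$. Then $\|F_{l+1}B_lx_l\|\ge s_j\|F_lx_l\|$.

The variable $\|F_0x_0\|^2$ has the $\mathrm{Beta}(j,n-j)$ distribution, so

$$\mathbb E\log\|F_0x_0\|^2=-\sum_{i=j}^{n-1}\frac1i\ge\log\frac j{en}.$$

Apply (14) successively with $F=F_{l+1}$. All expectations are finite, because the $a_l$ are bounded. Since $\|F_Lx_L\|\le1$,

$$0\ge\log\frac j{en}+\sum_{l<L}\Big(\log\frac{s_j^2}\tau-\alpha_l-C\Big).$$

We may assume $M\ne0$. Maximizing over $j$ yields

$$\frac1L\sum_{l<L}\alpha_l\ge\log\frac\Lambda\tau-C. \tag{15}$$

*One more product loses only a constant.* By the Cauchy–Schwarz inequality, $\|B_l^*B_lx_l\|\ge\|B_lx_l\|^2/\|\Pi_lx_l\|$. On the event $a_l\ge1$, inequality (14) with $F=B_l^*$ therefore gives

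$$\mathbb E[\log a_{l+1}\mid x_l]\ge\log\frac{a_l^2}{p_l(1+a_l)}-C\ge\log a_l-\log^+p_l-C.$$

Since $\log^+a_{l+1}\ge0$ always, it follows that $\alpha_{l+1}\ge\alpha_l-C$. The same calculation, starting from (13) with $x=x_l$ and $l$ even, gives $\mathbb E\log^+(\Delta/\tau)\ge\alpha_l-C$.

Rounding $\ell$ up and taking the final product thus lose only a constant in (15). Hence

$$\log(1+\mathbb E\Delta/\tau)\ge\mathbb E\log^+(\Delta/\tau)\ge\log(\Lambda/\tau)-C,$$

which proves (b). ∎

We now fix $c_0=c_*/(8e)$ and prove the theorem.

*The residual.* Suppose $L\ge L_0$. Then $(j/(en))^{1/L}\ge e^{-1}\sqrt{j/r}$ for $j\le r$. Hence

$$\|M\|_F^2=\sum_{j\le r}s_j^2\le e\Lambda\sum_{j\le r}\sqrt{r/j}\le2er\Lambda.$$

With $\Delta_k=\|M_k^*\hat z_k\|^2$, Lemma 6(b) gives

$$\mathbb E[\Delta_k\mid\Sigma_k]\ge4c_0P_k^2/r-\tau_k. \tag{16}$$

Drop the term $\beta I$ in (4) and use $(I+zz^*)^{-1}=I-\hat z\hat z^*$. This yields

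$$(1-\beta)P_{k+1}^2\le P_k^2-\Delta_k. \tag{17}$$

Since $\beta\le2c_0/r\le1/2$ and $1-4c_0/r\le(1-2c_0/r)^2$, inequalities (16) and (17) imply (5). As $P_0^2\le r$, induction gives the first bound in (6).

*The null space.* Let $\mathcal V$ be an $(n-r)$-dimensional subspace of the null space of $G$. For a unit vector $u\in\mathcal V$, put $\phi_k=u^*\Sigma_ku$ and $w=\Sigma_k^{1/2}u/\sqrt{\phi_k}$. Then $w^*M_k=0$, and

$$\phi_{k+1}=(1-\beta)\phi_k(1+|w^*z_k|^2)+\beta.$$

Proposition 1(c) and Minkowski's inequality give

$$(\mathbb E\phi_{k+1}^n)^{1/n}\le(1-\beta)e^{\beta/2}(\mathbb E\phi_k^n)^{1/n}+\beta\le(1-\beta/2)(\mathbb E\phi_k^n)^{1/n}+\beta.$$

Thus $\mathbb E\phi_k^n\le2^n$ for every $k$ and $u$.

Let $u_1$ be a top unit eigenvector of the compression of $\Sigma_k$ to $\mathcal V$. Its eigenvalue is at least $\nu_k$ by the Courant–Fischer theorem, so $\phi_k\ge\nu_k|u_1^*u|^2$. Average over $u$ uniform on the unit sphere of $\mathcal V$. By the identity in (12), in dimension $n-r$, the average of $|u_1^*u|^{2n}$ is $\binom{2n-r-1}n^{-1}\ge4^{-n}$. Therefore $\mathbb E\nu_k^n\le8^n$, and $\mathbb E\nu_k\le8$.

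The last bound in (6) follows from (3) and the Cauchy–Schwarz inequality. It is summable in $k$, which gives almost sure convergence.

*The number of TCs.* Stage $k$ takes at most

$$C\,(n+Lr+Ln^2\sigma^2/\tau_k) \tag{18}$$

TCs. Since $L_0r\le2n$ and $\sum_{i<k}\tau_i^{-1}\le r/(c_0\tau_k)$, the bound (7) follows. ∎

The proof of (5) and (6) used the search step only through (16). Both therefore hold for any choice of probing vectors in the unit ball for which (16) holds.

## Appendix C: Proof of Theorem 4

Let $c_1\le1$ be a sufficiently small absolute constant, and put $\tau_*=c_1\epsilon\mu$. If (6) holds at a stage with $\tau_k\le\tau_*$, then Markov's inequality gives $\|GT_k\|_F^2\le r\epsilon\mu$ with probability at least $7/8$. By (2), this implies $\mathcal I(T_k)\le\epsilon$.

If $\lambda\le\epsilon$, stop Algorithm 1 at the first such $k$. The theorem then follows from (7).

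Now assume $\lambda>\epsilon$. Put

$$j_*=r\tau_*/\lambda^2\le r,\qquad L_1=\lceil\log(en/j_*)\rceil\ge L_0,$$

where $j_*$ need not be an integer. The modified OBSDA has two phases.

1. Run Algorithm 1 up to the first $k_1$ with $\tau_{k_1}\le c_1\lambda^2$, and then for $r$ more stages with $L=L_1$. Draw $J$ uniformly from $\{k_1,\dots,k_1+r-1\}$. Let the columns of $X\in\mathbb C^{n\times r}$ be an orthonormal basis of the orthogonal complement of the range of $T_J$.
2. Restart Algorithm 1 from $k=0$ and $\Sigma_0=I$. Replace each search by the draw of a uniform unit vector in the range of $X$. Output $T_k$ for the first $k$ with $\tau_k\le\tau_*$.

*Phase 1.* By (17), (6) and $\beta r\le1$,

$$\sum_{k=k_1}^{k_1+r-1}\mathbb E\Delta_k\le\mathbb EP_{k_1}^2+\beta\sum_{k=k_1}^{k_1+r-1}\mathbb EP_{k+1}^2\le Cr\tau_{k_1}.$$

Let $\Lambda_k$ be the quantity in Lemma 6(b) for $M_k$ and $L_1$. That lemma gives $\mathbb E\Lambda_J\le C\tau_{k_1}$, and hence $\mathbb E\sqrt{\nu_J\Lambda_J}\le C\sqrt{c_1}\,\lambda$. For small $c_1$, the event $\nu_J\Lambda_J\le\lambda^2/(2e)$ has probability at least $7/8$.

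On this event, (3) bounds the $j$th largest eigenvalue of $A=GT_JT_J^*G$ by

$$\frac{\lambda^2}{2e}\Big(\frac{en}j\Big)^{1/L_1}\le\frac{\lambda^2}2\Big(\frac{j_*}j\Big)^{1/L_1}.$$

Let $E$ be the positive part of $A-\lambda^2I/2$. Only indices $j<j_*$ contribute to it, and $L_1\ge2$, so

$$\operatorname{tr}E\le\frac{\lambda^2}2\sum_{j<j_*}\sqrt{j_*/j}\le\lambda^2j_*=r\tau_*.$$

The range of $A$ lies in that of $G$, on which $G^2\succeq\lambda^2I$. Thus $A\preceq G^2/2+E$, and

$$GXX^*G=G^2-A\succeq G^2/2-E. \tag{19}$$

*Phase 2.* Condition on an outcome of Phase 1 in the above event. Every executed stage has $\tau_k>\tau_*$. For $x$ uniform on the unit sphere of the range of $X$, (19) and $\Sigma_k\succeq I$ give

$$\mathbb E[\|M_kx\|^2\mid\Sigma_k]=\frac1r\operatorname{tr}(\Sigma_k^{-1}GXX^*G)\ge\frac{P_k^2}{2r}-\tau_k.$$

Lemma 6(a) now yields (16), and hence (6). The output succeeds with conditional probability at least $7/8$, so the overall success probability is at least $3/4$.

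*The number of TCs.* Phase 2 has no searches, and takes at most $C\big(nr\log(1/\epsilon)+\sigma^2n^2r/(\epsilon\lambda)\big)$ TCs. By (7) and (18), Phase 1 takes at most

$$C\big(nr\log(1/\epsilon)+L_1r^2+L_1\sigma^2n^2r/\lambda^2\big).$$

Finally, $L_1\le L_0+C+\log(\lambda/\epsilon)$, while $L_0r\le2n$ and $\log(\lambda/\epsilon)\le\min\{\log(1/\epsilon),\lambda/\epsilon\}$. The total is at most $C\,\Phi(\epsilon,\lambda)$. ∎

## Appendix D: Proof of Theorem 5

Consider an algorithm that uses $m$ TCs and succeeds with probability at least $3/4$ on $\mathcal G_\lambda$ under $\mathcal N(0,\sigma^2)$ noise. We bound $m$ from below by a constant times each term of (8). For the last two terms we assume $\sigma>0$ and let the algorithm observe $q(t)$. Put $d=r(n-r)\ge nr/2$.

We use the following standard estimate, obtained by integrating the tail bound in [18, Theorem 4.6.1]. If $A$ is a real $n'\times p$ matrix, $p\le n'$, whose entries are i.i.d. standard Gaussians or uniform signs, then

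$$\mathbb E\|A^{\mathsf T}A/n'-I\|\le C\sqrt{p/n'}. \tag{20}$$

Throughout, $U\in\mathbb C^{n\times r}$ has i.i.d. $\mathcal{CN}(0,1/n)$ entries. Applying (20) to $\sqrt{2n}\,[\operatorname{Re}U,\operatorname{Im}U]$ gives

$$\mathbb E\|U^*U-I\|\le C\sqrt{r/n}. \tag{21}$$

### 1) The term $nr\log(1/\epsilon)$

Let $G$ project onto the range of $U$. By (21), there is an absolute constant $C_1$ such that $\|U\|^2\le C_1$ with probability at least $3/4$. Since $UU^*\preceq\|U\|^2G$, the output satisfies $\|T^*U\|_F^2\le C_1r\epsilon$ with probability at least $1/2$.

For fixed $T$, the variable $n\|T^*U\|_F^2$ has the $\mathrm{Gamma}(d,1)$ distribution. It is at most $s$ with probability at most $s^d/d!\le(es/d)^d$. Given its private randomness, the algorithm has at most $2^m$ possible outputs. Hence

$$\tfrac12\le2^m(2eC_1\epsilon)^d,$$

and $m\ge c\,nr\log(1/\epsilon)$ when $\mu_0$ is small.

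### 2) The term $\sigma^2n^2r/(\epsilon\mu)$

Let $Z$ be uniform on $\{\pm\delta\}^{(n-r)\times r}$. By (20), $\mathbb E\|Z\|^2\le C_2n\delta^2$ for an absolute constant $C_2\ge1$. Set

$$\kappa=3200\,C_2\mu,\qquad\delta^2=\frac{160\,\epsilon}{\kappa n},\qquad V_Z=\begin{bmatrix}I\\Z\end{bmatrix},\qquad G_Z=\kappa V_ZV_Z^*.$$

Then $\mathbb E\|Z\|^2\le1/20$. If $\|Z\|\le1$, the nonzero eigenvalues of $G_Z$ lie in $[\kappa,2\kappa]$, so $G_Z\in\mathcal G_\lambda$ when $\mu_0$ is small.

Call $Z$ *consistent* with $T$ if $\|Z\|\le1$ and $\operatorname{tr}(T^*G_ZT)\le r\epsilon$. The true $Z$ is consistent with the output with probability at least $0.7$. The projector $\Pi_Z$ onto the range of $V_Z$ satisfies $\Pi_Z\preceq V_ZV_Z^*$. For consistent $Z$, therefore,

$$\|\Pi_Z-(I-TT^*)\|_F^2=2\operatorname{tr}(T^*\Pi_ZT)\le2r\epsilon/\kappa.$$

We also have $Z-Z'=[-Z',\,I]\,(\Pi_Z-\Pi_{Z'})V_Z$. Two consistent matrices thus satisfy $\|Z-Z'\|_F^2\le32r\epsilon/\kappa$, and differ in at most $nr/20\le d/10$ entries. Choosing any consistent matrix, when one exists, estimates $Z$ with at most $0.4d$ expected sign errors.

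Let $\mathbb P_Z$ be the law of the observations and private randomness, and let $Z^{ij}$ be $Z$ with entry $(i,j)$ negated. As in Assouad's lemma [19], any estimator errs on that entry with probability at least $\frac12\big(1-\mathbb E\,\mathrm{TV}(\mathbb P_Z,\mathbb P_{Z^{ij}})\big)$. The average total variation distance is therefore at least $0.2$, and Pinsker's inequality gives

$$\sum_{i,j}\mathbb E\,\mathrm{KL}(\mathbb P_Z\,\|\,\mathbb P_{Z^{ij}})\ge0.08\,d. \tag{22}$$

For $\|x\|\le1$, let $w=V_Z^*x$. Negating entry $(i,j)$ changes $x^*G_Zx$ by at most $4\kappa\delta|x_{r+i}|(|w_j|+\delta)$. The sum of the squared changes is at most

$$32\kappa^2\delta^2(\|w\|^2+r\delta^2)\le32\kappa^2\delta^2(1+2\|Z\|^2).$$

By the chain rule, the left side of (22) is at most $18m\kappa^2\delta^2/\sigma^2$. Hence $m\ge c\,\sigma^2n^2r/(\epsilon\mu)$.

### 3) The term $\sigma^2n^2r\log(en/r)/\mu^2$

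Since $\epsilon\le\mu$, part 2 covers this term when $n/r$ is bounded. We may therefore assume that $n/r$ exceeds a large absolute constant. The next lemma limits how quickly adaptive transmissions can align with the channel.

**Lemma 7.** *Fix weights $\omega_1,\dots,\omega_p>0$ with sum $\Omega$. An algorithm adaptively chooses vectors $x_s$ in the unit ball and observes*

$$n\sqrt{\omega_s}\,\|U^*x_s\|^2+\xi_s,\qquad s=1,\dots,p,$$

*where the $\xi_s$ are i.i.d. $\mathcal N(0,1)$, independent of $U$ and of the private randomness. With $D_s=\sum_{i\le s}\omega_ix_ix_i^*$,*

$$\mathbb E\log\det\Big(I+\frac nrU^*D_pU\Big)\le17\,\Omega.$$

*Proof:* Define

$$R_s=\Big(\frac rnI+U^*D_sU\Big)^{-1},\qquad w_s=\omega_sx_s^*UR_sU^*x_s,\qquad W=\sum_s\mathbb Ew_s.$$

Then $\operatorname{tr}R_s\le n$ and $\|R_s^{1/2}U^*D_s^{1/2}\|\le1$. We first show that $W\le17\,\Omega$.

*Splitting the transmitted vector.* Let $b=1/8$, and put

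$$y_s=b(bI+D_s)^{-1}x_s,\qquad v_s=y_s^*UR_sU^*y_s.$$

We have $x_s-y_s=D_s(bI+D_s)^{-1}x_s$ and $\|D_s^{1/2}(bI+D_s)^{-1}\|^2\le1/(4b)$. Consequently,

$$w_s\le2\omega_sv_s+\frac{\omega_s}{2b},\qquad\|y_s\|\le1,\qquad\|D_s^{1/2}y_s\|^2\le\frac b4. \tag{23}$$

The Sherman–Morrison formula gives $\omega_sy_sy_s^*\preceq b^2[(bI+D_{s-1})^{-1}-(bI+D_s)^{-1}]$. Summing,

$$\sum_s\omega_sy_sy_s^*\preceq bI. \tag{24}$$

*Integration by parts.* Let $S_s=\sum_{i\le s}\sqrt{\omega_i}\,\xi_ix_ix_i^*U$. Condition on the private randomness and the first $s$ observations, which fixes $D_s$ and $y_s$. The logarithm of the posterior density of $U$ has Wirtinger derivative $n\,\overline{(S_s-U)_{ij}}$ with respect to $U_{ij}$.

Take $F=y_sy_s^*UR_s$. The posterior has Gaussian tails, and $F$, its derivatives and $S_s$ grow at most polynomially in $U$. Integration by parts thus gives

$$\mathbb Ev_s=\mathbb E\operatorname{tr}(U^*F)=\frac1n\mathbb E\sum_{i,j}\frac{\partial F_{ij}}{\partial U_{ij}}+\mathbb E\operatorname{tr}(S_s^*F). \tag{25}$$

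With $U^*$ held fixed, the differential of $F$ is $y_sy_s^*(I-UR_sU^*D_s)(dU)R_s$. Therefore

$$\sum_{i,j}\frac{\partial F_{ij}}{\partial U_{ij}}=\big(\|y_s\|^2-y_s^*UR_sU^*D_sy_s\big)\operatorname{tr}R_s.$$

By (23), its modulus is at most $n(1+\sqrt{bv_s}/2)\le n(1+b/4+v_s/4)$. Also,

$$|\operatorname{tr}(S_s^*F)|=|y_s^*UR_sS_s^*y_s|\le v_s/4+y_s^*S_sR_sS_s^*y_s.$$

Substituting into (25),

$$\mathbb Ev_s\le2+b/2+2\,\mathbb E\,y_s^*S_sR_sS_s^*y_s. \tag{26}$$

*Summing over time.* Put

$$Q_s=\sum_{i\le s}(S_iR_iS_i^*-S_{i-1}R_iS_{i-1}^*).$$

Since $R_i\preceq R_{i-1}$, we have $Q_s\succeq S_sR_sS_s^*\succeq0$. Given $U$, the private randomness and $\xi_1,\dots,\xi_{i-1}$, the $i$th summand has mean $w_ix_ix_i^*\succeq0$. Hence $\mathbb E\,y_s^*Q_sy_s\le\mathbb E\,y_s^*Q_py_s$ and $\mathbb E\operatorname{tr}Q_p\le W$. By (24),

$$\sum_s\omega_s\,\mathbb E\,y_s^*S_sR_sS_s^*y_s\le\mathbb E\operatorname{tr}\Big(Q_p\sum_s\omega_sy_sy_s^*\Big)\le bW.$$

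Together with (23) and (26), this gives

$$W\le\Big(4+b+\frac1{2b}\Big)\Omega+4bW.$$

Since $W$ is finite and $b=1/8$, we obtain $W\le17\,\Omega$.

*Passing to the determinant.* Let $\tilde w_s=\omega_sx_s^*UR_{s-1}U^*x_s$. Then $w_s=\tilde w_s/(1+\tilde w_s)$ and $\tilde w_s\le\omega_s(n/r)\|U\|^2$. The log-determinant equals $\sum_s\log(1+\tilde w_s)\le\sum_s(w_s+\tilde w_s^2)$. Its expectation is therefore at most

$$17\,\Omega+(n/r)^2\,\mathbb E\|U\|^4\sum_s\omega_s^2.$$

An observation of weight $\omega$ can be simulated exactly by taking $h$ observations of weight $\omega/h$ at the same vector and dividing their sum by $\sqrt h$. This leaves $\Omega$ and the final matrix $D_p$ unchanged, and divides the last term by $h$. Letting $h\to\infty$ proves the lemma. ∎

To finish the proof of the theorem, take $G=\kappa UU^*$ with $\kappa=16\mu$. After division by $\sigma$, each TC is an observation of weight $\kappa^2/(\sigma^2n^2)$.

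Once the algorithm has output $T$, append $r$ observations of weight one along an orthonormal basis of the orthogonal complement of its range. Then $D_p\succeq I-TT^*$ and $\Omega=m\kappa^2/(\sigma^2n^2)+r$.

For large $n/r$, (21) shows that $I/4\preceq U^*U\preceq4I$ with probability at least $2/3$. On this event $G\in\mathcal G_\lambda$, provided that $\mu_0\le1/64$. With probability at least $1/2$, this event occurs and the algorithm also succeeds, so that $\operatorname{tr}(U^*TT^*U)\le r/16$.

In that case at most $r/2$ eigenvalues of $U^*TT^*U$ exceed $1/8$. At least $r/2$ eigenvalues of $U^*D_pU$ are therefore at least $1/8$. The log-determinant is always nonnegative, so Lemma 7 gives

$$\frac r4\log\Big(1+\frac n{8r}\Big)\le17\Big(\frac{m\kappa^2}{\sigma^2n^2}+r\Big).$$

For $n/r$ above an absolute constant, this yields $m\ge c\,\sigma^2n^2r\log(en/r)/\mu^2$. The three bounds together prove Theorem 5. ∎
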